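\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{ass}{Assumption}
\newtheorem{rem}{Remark}
\def\mb{\mathbf}
\def\mc{\mathcal}

\begin{document}
\title{A Short Convergence Proof for\\ Accelerated Distributed Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In distributed allocation, agents divide a fixed resource by comparing marginal costs with their neighbors. The main theorem of Doostmohammadian and Aghasi's \emph{Accelerated Distributed Allocation} states that a signum-based dynamics of this kind converges to the optimizer over uniformly-connected networks. We give a short elementary proof. The cost plus a truncated Bregman distance to a limit point of the trajectory never increases, so the trajectory converges over any undirected network. Connectivity serves only to identify the limit. The proof uses no invariance principle, no set-valued calculus, and no estimate over time windows. It applies whenever the links of infinite total weight connect the agents.
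\end{abstract}
\begin{IEEEkeywords}
Resource allocation, time-varying networks, Bregman distance, Lyapunov function
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{S}{haring} a fixed resource at least cost is the basic task in economic dispatch and load balancing. A classical distributed solution moves the resource along each link toward the agent with the lower marginal cost \cite{ho,xiao,cherukuri}. Doostmohammadian and Aghasi \cite{source} pass the difference of marginal costs through two signed powers to speed up this exchange. Their main result, \cite[Theorem~1]{source}, is that the continuous-time dynamics converges to the optimizer from any feasible state if the network is uniformly connected. This paper gives a simpler proof of that result.

Earlier convergence arguments fall into three groups. The first, which includes \cite{source} and its companions \cite{fast,first}, combines an equilibrium analysis with set-valued Lie derivatives, LaSalle's principle for differential inclusions, and a nonsmooth Lyapunov theorem. These tools concern time-invariant systems. Moreover, the strict decrease of the cost away from the optimizer can fail while the network is disconnected, so switching needs a further argument. The second group sorts the agents. Doan and Olshevsky \cite{doan} follow the cuts of the sorted gradients through each connectivity window, and obtain rates for a different, discrete-time protocol. Hendrickx and Tsitsiklis \cite{ht} use weighted sums of the sorted states to prove that cut-balanced consensus converges, with agreement across links of infinite total weight.

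The third group measures the distance to a limit point of the trajectory. This idea is old: it appears for the selection equation of population genetics, where a relative entropy is compared with the mean fitness \cite{akin,losert}, and for products of paracontractions \cite{elsner}. The closest argument to ours is that of Goebel and Sanfelice \cite[Theorem~3.1]{goebel}. They show that each crossing of an annulus around a limit point dissipates a fixed amount of energy. They assume finitely many modes, a uniformly continuous trajectory, and a non-increasing Euclidean distance to every equilibrium of the active mode. The last property generally fails in allocation when the local costs differ.

We borrow the limit-point idea from the third group, the connectivity condition from \cite{ht}, and the usual dissipation identity for the cost. Our contribution is to reduce the rest to the scalar inequality \eqref{eq_key}, which makes one explicit function monotone. As a result, the proof (i) needs only calculus, one-variable convexity, and the existence theorem for differential equations; (ii) involves no sorting, time windows, or counting of crossings; and (iii) assumes no strong convexity, Lipschitz gradient, dwell time, or uniform bound on the weights. No lemma of \cite{source} is assumed.

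\section{Problem Formulation and Preliminaries}\label{sec_pre}
\textbf{Notation:} We write $\mb{1}_n=(1,\dots,1)^\top$. A dot over a function of the state denotes its time derivative along a solution. Relations between such derivatives hold for almost every $t$.

\textbf{Problem:} Agent $i\in\{1,\dots,n\}$ holds an amount $x_i$ at cost $f_i(x_i)$. The agents must solve
\begin{equation}\label{eq_problem}
\min_{\mb{x}\in\mc{X}}~F(\mb{x})=\sum_{i=1}^n f_i(x_i)
\quad\text{s.t.}\quad \mb{1}_n^\top\mb{x}=b,
\end{equation}
where $\mc{X}=I_1\times\dots\times I_n$ is a product of open intervals. As in \cite{source}, any box constraints are absorbed into the costs, either as smooth penalties (then $I_i=\mathbb{R}$) or as barriers.

\begin{ass}\label{ass_cost}
Each $f_i$ is differentiable and strictly convex on $I_i$, and tends to $+\infty$ at any finite endpoint of $I_i$. Problem \eqref{eq_problem} has an optimizer $\mb{x}^*$.
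\end{ass}

The derivative of a differentiable convex function is continuous. Define the marginal-cost gaps and the Bregman distance \cite{bregman} to a point $\mb{p}\in\mc{X}$ by
\begin{align*}
u_{ij}(\mb{x})&=f_i'(x_i)-f_j'(x_j),\\
D_{\mb{p}}(\mb{x})&=F(\mb{x})-F(\mb{p})-\nabla F(\mb{p})^\top(\mb{x}-\mb{p}).
\end{align*}
The first lemma collects the standard facts that we need.

\begin{lem}\label{lem_convex}
Under Assumption~\ref{ass_cost}:

(a) $D_{\mb{p}}(\mb{x})>0$ for $\mb{x}\ne\mb{p}$. The sets $\{D_{\mb{p}}\le\delta\}$ are compact subsets of $\mc{X}$, and their diameters tend to zero as $\delta\downarrow0$.

(b) $\mb{x}^*$ is the only feasible point at which all $u_{ij}$ vanish, and $D_{\mb{x}^*}=F-F(\mb{x}^*)$ on the feasible set.
\end{lem}
\begin{proof}
(a) We have $D_{\mb{p}}(\mb{x})=\sum_i d_i(x_i)$, where
\[
d_i(s)=f_i(s)-f_i(p_i)-f_i'(p_i)(s-p_i).
\]
Each $d_i$ vanishes at $p_i$ and increases strictly as $s$ moves away from $p_i$. It tends to $+\infty$ at both ends of $I_i$, by convexity at an infinite end and by assumption at a finite one. Thus $\{d_i\le\delta\}$ is a compact interval that shrinks to $p_i$ as $\delta\downarrow0$. The set $\{D_{\mb{p}}\le\delta\}$ is a closed subset of the product of these intervals.

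(b) The gap $u_{ij}$ is the derivative of $F$ under a transfer from $j$ to $i$, so it vanishes at $\mb{x}^*$. If all gaps vanish at a feasible $\mb{p}$, then $\nabla F(\mb{p})$ is a multiple of $\mb{1}_n$, so $D_{\mb{p}}=F-F(\mb{p})$ on the feasible set. By (a), $\mb{p}$ is then the unique optimizer.
\end{proof}

\section{The Proposed Convergence Proof}\label{sec_proof}
The network is given by locally integrable weights $W_{ij}(t)=W_{ji}(t)\ge0$, with weight zero on absent links. The dynamics of \cite{source} is
\begin{align}
\dot x_i&=-\sum_{j\ne i}W_{ij}(t)\,\varphi\bigl(u_{ij}(\mb{x})\bigr),\label{eq_dyn}\\
\varphi(u)&=\eta\,\operatorname{sign}(u)\bigl(|u|^\alpha+|u|^\beta\bigr),\nonumber
\end{align}
where $\eta>0$ and $0<\alpha<1<\beta$. We use only that $\varphi$ is continuous and odd, with $u\varphi(u)>0$ for $u\neq0$.

A solution is a locally absolutely continuous curve that satisfies \eqref{eq_dyn} almost everywhere. The right-hand side is measurable in $t$, continuous in $\mb{x}$, and bounded on each compact subset of $\mc{X}$ by a locally integrable function of $t$. For such equations, Carath\'eodory's theorem \cite[Sec.~I.5]{hale} gives a maximal solution from every initial condition, and a maximal solution that stays in a compact subset of $\mc{X}$ exists for all later times. We do not need uniqueness.

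Call the link $\{i,j\}$ \emph{persistent} if $\int_0^\infty W_{ij}(t)\,dt=\infty$.

\begin{ass}\label{ass_net}
The persistent links connect all $n$ agents.
\end{ass}

\begin{rem}\label{rem_uniform}
This covers uniform connectivity. In its standard form (cf.\ \cite{moreau}), that condition gives $T,\gamma>0$ such that, for every $t$, the links with $\int_t^{t+T}W_{ij}\ge\gamma$ contain a spanning tree. Some tree recurs for infinitely many $t\in\{0,T,2T,\dots\}$, and its links are persistent. Networks that switch with a dwell time and have positive weights bounded away from zero are also covered, since every link present at arbitrarily late times is then persistent. The definition in \cite{source} leaves such a lower bound on link activity implicit. Section~\ref{sec_ex} shows that the theorem requires Assumption~\ref{ass_net}.
\end{rem}

\begin{lem}\label{lem_pair}
Along a solution of \eqref{eq_dyn}, for almost every $t$ and all $\mb{v}\in\mathbb{R}^n$,
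\begin{equation}\label{eq_pair}
\mb{v}^\top\dot{\mb{x}}=-\sum_{i<j}W_{ij}\,(v_i-v_j)\,\varphi\bigl(u_{ij}(\mb{x})\bigr).
\end{equation}
\end{lem}
\begin{proof}
The link $\{i,j\}$ contributes $-W_{ij}\varphi(u_{ij})$ to $\dot x_i$ and, by symmetry and oddness, the opposite amount to $\dot x_j$.
\end{proof}

\begin{theorem}\label{thm_main}
Under Assumptions~\ref{ass_cost} and~\ref{ass_net}, every maximal solution of \eqref{eq_dyn} with feasible $\mb{x}(0)$ exists for all $t\ge0$, stays feasible, and converges to $\mb{x}^*$. In particular, this holds over uniformly-connected networks.
\end{theorem}

\begin{proof}
\emph{Step 1: There is a limit point.}
Taking $\mb{v}=\mb{1}_n$ in \eqref{eq_pair} shows that $\mb{x}(t)$ stays feasible. Taking $\mb{v}=\nabla F(\mb{x})$ gives
\begin{equation}\label{eq_F}
\dot F=-\sum_{i<j}W_{ij}\,\bigl|u_{ij}(\mb{x})\bigr|\,\bigl|\varphi(u_{ij}(\mb{x}))\bigr|\le0.
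\end{equation}
By Lemma~\ref{lem_convex}, the solution stays in a compact sublevel set of $D_{\mb{x}^*}$. Hence it exists for all $t\ge0$, and $\mb{x}(t_k)\to\mb{p}$ for some feasible $\mb{p}\in\mc{X}$ and some $t_k\to\infty$. By monotonicity, $F(\mb{x}(t))\to F(\mb{p})$.

\emph{Step 2: The solution converges to $\mb{p}$.}
For all $\mb{x}$ near $\mb{p}$ and all $i,j$,
\begin{equation}\label{eq_key}
\bigl|u_{ij}(\mb{x})-u_{ij}(\mb{p})\bigr|\le\bigl|u_{ij}(\mb{x})\bigr|.
\end{equation}
Indeed, if $u_{ij}(\mb{p})=0$, the two sides are equal. Otherwise the inequality is strict at $\mb{x}=\mb{p}$, and so it holds nearby. By Lemma~\ref{lem_convex}(a), we can fix $\delta>0$ such that \eqref{eq_key} holds whenever $D_{\mb{p}}(\mb{x})<\delta$. At such states, \eqref{eq_pair} with $\mb{v}=\nabla F(\mb{x})-\nabla F(\mb{p})$, followed by \eqref{eq_key} and \eqref{eq_F}, gives
\[
\dot D_{\mb{p}}=-\sum_{i<j}W_{ij}\bigl(u_{ij}(\mb{x})-u_{ij}(\mb{p})\bigr)\varphi(u_{ij}(\mb{x}))\le-\dot F.
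\]
Now consider
\begin{equation}\label{eq_V}
V=F+\min\{D_{\mb{p}},\delta\},
\end{equation}
whose two terms are locally absolutely continuous along the solution. When $D_{\mb{p}}<\delta$, we have just shown that $\dot V\le0$. When $D_{\mb{p}}\ge\delta$, the second term is at its maximum, so its derivative is zero wherever it exists, and $\dot V=\dot F\le0$. Thus $V(\mb{x}(t))$ is non-increasing, and its limit, computed along $t_k$, is $F(\mb{p})$. Since $F(\mb{x}(t))$ has the same limit, $D_{\mb{p}}(\mb{x}(t))\to0$. By Lemma~\ref{lem_convex}(a), $\mb{x}(t)\to\mb{p}$.

\emph{Step 3: The limit is optimal.}
If $u_{ij}(\mb{p})\ne0$, then Step~2 and \eqref{eq_F} give $\dot F\le-c\,W_{ij}(t)$ at large times, for some $c>0$. As $F(\mb{x}(t))$ has a finite limit, $\{i,j\}$ is not persistent. So $f_i'(p_i)=f_j'(p_j)$ across every persistent link and, by Assumption~\ref{ass_net}, for all $i,j$. Lemma~\ref{lem_convex}(b) gives $\mb{p}=\mb{x}^*$.
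\end{proof}

\begin{rem}
Steps 1 and 2 do not use connectivity. The proof also applies unchanged to linear or saturated $\varphi$. For $f_i(s)=s^2/2$ and $\varphi(u)=u$, it recovers without sorting the convergence and agreement statements of \cite[Theorem~1]{ht} for symmetric, locally integrable weights.
\end{rem}

\section{Examples}\label{sec_ex}
The proof above is complete. The following examples show that the conventions made explicit in our assumptions are needed for the statement of \cite[Theorem~1]{source} itself.

\textbf{Connectivity:} Let Assumption~\ref{ass_cost} hold, and take any network that violates Assumption~\ref{ass_net}. Then no persistent link leaves some nonempty proper set $S$ of agents. Let $\mb{v}$ be the indicator vector of $S$, and choose a feasible $\mb{y}$ with $\mb{v}^\top\mb{y}\ne\mb{v}^\top\mb{x}^*$. By Step~1, every solution with $\mb{x}(t_0)=\mb{y}$ stays in a compact set that does not depend on $t_0$. Let $C$ bound all $|\varphi(u_{ij})|$ on that set. Then \eqref{eq_pair} gives, for $t\ge t_0$,
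\[
\bigl|\mb{v}^\top(\mb{x}(t)-\mb{y})\bigr|\le C\sum_{i\in S,\,j\notin S}\int_{t_0}^\infty W_{ij}(s)\,ds.
\]
For large $t_0$ the right-hand side is less than $|\mb{v}^\top(\mb{x}^*-\mb{y})|$, so $\mb{x}(t)\not\to\mb{x}^*$.

Assumption~\ref{ass_net} is therefore necessary and sufficient for convergence to $\mb{x}^*$ from every feasible state and every starting time. A uniformly-connected network remains so when an initial time interval is discarded. Hence every reading of uniform connectivity that makes \cite[Theorem~1]{source} true is covered by Theorem~\ref{thm_main}. The mere presence of links is not enough, as two agents with $W_{12}(t)=e^{-t}$ show.

\textbf{Existence of the optimizer:} The theorem in \cite{source} presupposes an optimizer, and strict convexity alone does not supply one. For $f_1(s)=e^{s}$, $f_2(s)=e^{-s}$ and $b=0$, the cost on the feasible line is $2e^{x_1}$, which has no minimum.

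\textbf{Differentiability:} The dynamics in \cite{source} is written with derivatives, and these cannot be replaced by arbitrary subgradients. Take $f_1(s)=f_3(s)=s^2/2$, $f_2(s)=s^2/2+|s|$ and $b=0$. Let the links $\{1,2\}$ and $\{2,3\}$ alternate, each with unit weight for unit time. At the state $(1,0,-1)$, the subdifferential $\partial f_2(0)=[-1,1]$ always contains the derivative of the current neighbor. This state is thus a constant solution of the subgradient dynamics, although the optimizer is $(0,0,0)$.

\section{Conclusions}
Convergence of the accelerated allocation dynamics follows from one observation: near a limit point, the Bregman distance to that point cannot grow faster than the cost falls. This proves the theorem of \cite{source} under the weakest connectivity condition that works for all starting times. Like that theorem, the result is asymptotic and concerns continuous time. It gives no rate and makes no claim about the fixed-step iteration. Extending the argument to weight-balanced directed networks, where \eqref{eq_pair} is not available, is left for future work.

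\end{document}
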